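# The random integration test for high-dimensional covariance matrices at arbitrary sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang et al. (2023) proposed a random integration statistic for comparing two covariance matrices and stated that it is asymptotically normal when the sample sizes grow proportionally. We show that this statement fails under the null hypothesis, and we replace it with an approximation whose error does not require large samples. We consider a factor model with independent factors that have bounded sixth moments and whose squares have variances bounded away from zero. For all sample sizes $m,n\ge4$, we compare the statistic with an explicit function of two normal and five chi-square variables. The error is $O(\rho)$ for smooth test functions and $O(\rho^{1/4})$ in Kolmogorov distance. Here $\rho$ is a spectral ratio that, under the null, is at most the spectral norm of the covariance matrix divided by its Frobenius norm. The first order is optimal, and for normal populations under the null the condition $\rho\to0$ is necessary. For pseudo-independent factors with bounded eighth moments, the bounds hold with $\rho+\min(m,n)^{-1/2}$ in place of $\rho$. We also construct a test that, for independent factors and $\rho\to0$, has asymptotic size at most the nominal level whether the sample sizes are fixed or growing.

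**Key words and phrases:** Chi-square approximation, covariance matrix, high dimension and low sample size, invariance principle, random integration.

## 1. Introduction

In many high-dimensional experiments, thousands of variables are measured on a few subjects. Given independent samples of sizes $m$ and $n$ from two $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, we consider
$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$

Li and Chen (2012) based their test on an unbiased estimator of $\operatorname{tr}(D^2)$, where $D=\Sigma_1-\Sigma_2$. Jiang et al. (2023) integrated over random projections and were led to an unbiased estimator $RI_{m,n}$ of
$$RI=(\operatorname{tr}D)^2+2\operatorname{tr}(D^2).$$
Their main result, Theorem 2 in the accepted manuscript, states that $RI_{m,n}$ is asymptotically normal. It assumes a factor model (their Condition E1), a trace condition (E2), and sample sizes that diverge proportionally (E3). However, the estimator of $(\operatorname{tr}D)^2$ is essentially the square of one asymptotically normal variable. Under $H_0$ it contributes a chi-square term that does not disappear as $p$ grows.

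Chi-square terms are familiar in the large-sample theory of quadratic statistics. Approximations by Gaussian quadratic forms, with little or no restriction on the spectrum, were given by Han and Wu (2020), Wang and Xu (2022), Huang, Austern and Orbanz (2024), and Chakraborty and Das (2026). For problem (1.1), see Zhang, Wang and Zhu (2022) and Wang (2026). These approximations require the sample sizes to diverge.

Other work keeps the sample sizes fixed and lets $p$ diverge. Ishii, Yata and Aoshima (2016) treated (1.1) under a dominant spike, and Li (2023) treated mean vectors. Székely and Rizzo (2013) and Chakraborty and Zhang (2021) obtained $t$-tests from interpoint distances, with degrees of freedom of the kind that appear below. One can also approximate the entire Gram matrix by a Gaussian matrix (Jiang and Li, 2015; Bubeck et al., 2016; Nourdin and Zheng, 2018), but this requires the dimension to be much larger than the cube of the sample size.

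We prove one bound that covers small and large samples together. To our knowledge, no earlier bound for $RI_{m,n}$ or for the Li–Chen statistic is uniform in the sample sizes. Under the model of Section 2.1, our results have three features.

1. For independent factors, the error is controlled by a single spectral ratio, for all $m,n\ge4$, under both the null and the alternative. Condition E3 is not needed, and neither sample size has to grow.
2. The bound has optimal order for smooth test functions. For normal populations under $H_0$, the spectral condition is necessary and sufficient.
3. In large samples, we determine exactly when the normal limit holds. We also give a test that remains valid with four observations per sample when the factors are independent and the spectral ratio tends to zero.

Section 2 presents the results and Section 3 discusses their limits. All proofs are in the Supplementary Material, which follows Section 3.

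## 2. Methodology and main results

Put $n_1=m$, $n_2=n$ and $n_0=\min(m,n)\ge4$. We number the observations $X_1,\dots,X_{m+n}$, the first $m$ forming sample 1. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm. Let $S_g$ be the unbiased covariance matrix of sample $g$, and put
$$t=\operatorname{tr}D,\qquad \hat t=\operatorname{tr}(S_1-S_2),\qquad \tau_{gh}=\operatorname{tr}(\Sigma_g\Sigma_h).$$

Let $X_{ij}=(X_i-X_j)/\sqrt2$. Let $\operatorname{avg}_{gh}$ denote the average over distinct $i,j,k,l$ with $i,j$ in sample $g$ and $k,l$ in sample $h$. Define
$$P_{gh}=\operatorname{avg}_{gh}|X_{ij}|^2|X_{kl}|^2,\qquad T_{gh}=\operatorname{avg}_{gh}(X_{ij}^\top X_{kl})^2 .$$
Expanding the products shows that these are the six U-statistics of Jiang et al. (2023). Thus
$$RI_{m,n}=P+2T,\qquad P=P_{11}+P_{22}-2P_{12},\qquad T=T_{11}+T_{22}-2T_{12},$$
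and $T$ is the Li–Chen statistic.

Let $V_g$ be $\{n_g/(n_g-2)\}^2$ times the unbiased sample variance of the numbers $|X_i-\bar X_g|^2$ in sample $g$. Put
$$\hat V=\frac{V_1}{m}+\frac{V_2}{n},\quad \kappa_g=\frac1{(n_g-1)(n_g-2)},\quad \nu_g=\frac{n_g(n_g-3)}2,\quad \nu_{12}=(m-1)(n-1).$$

**Theorem 1.** *For any data,*
$$RI_{m,n}=\hat t^{\,2}-\hat V+\sum_{g=1}^2 2(1+\kappa_g)T_{gg}-4T_{12}. \tag{2.1}$$

Each term of (2.1) turns out to have a simple approximate law.

### 2.1 Asymptotic properties

Fix a constant $K$. We assume C1 together with one of C2 and C2′.

**C1.** In sample $g$, $X_i=\mu_g+\Gamma_gZ_i$, where $\Gamma_g\Gamma_g^\top=\Sigma_g$. The $Z_i$ are independent, are identically distributed within each sample, and have mean zero and identity covariance. Their coordinates satisfy $\operatorname{Var}(Z_{ia}^2)\ge1/K$. The matrices $\Sigma_1,\Sigma_2$ are not both zero.

**C2.** The coordinates of $Z_i$ are independent, and $EZ_{ia}^6\le K$.

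**C2′.** $EZ_{ia}^8\le K$, and every mixed moment of the coordinates of $Z_i$ of total degree at most eight is the product of the marginal moments.

Define
$$\lambda=\max_g\|\Sigma_g\|,\qquad \omega=\frac{\tau_{11}}m+\frac{\tau_{22}}n,\qquad \rho=\frac{\lambda}{\sqrt{n_0\omega}}.$$
Let $\epsilon=\rho$ under C2, and $\epsilon=\rho+n_0^{-1/2}$ under C2′.

**Remark 1.** Condition E1 of Jiang et al. implies C1 and C2′, unless the factors are symmetric $\pm1$ variables. Conditions E2 and E3 imply $\epsilon\to0$, because $\lambda^4\le\operatorname{tr}\Sigma_1^4+\operatorname{tr}\Sigma_2^4$ and $n_0\omega\asymp\tau_{11}+\tau_{22}$ under E3. If $\Sigma_1=\Sigma_2=\Sigma$, then $\rho$ lies between $2^{-1/2}\|\Sigma\|/|\Sigma|$ and $\|\Sigma\|/|\Sigma|$ for all $m,n$. In that case the lower bound on $\operatorname{Var}(Z_{ia}^2)$ is not used in Theorem 2.

Let $v_g=\operatorname{Var}|X_i-\mu_g|^2$ in sample $g$, and $w_g=v_g+4\tau_{gg}/(n_g-2)$. Let $(\zeta_0,\zeta_1)$ be centered normal with the covariance matrix of $(\hat t,\operatorname{tr}\{D(S_1-S_2)\})$, and put $\beta=\operatorname{Var}\zeta_0$. Write $\bar\chi^2_\nu=\chi^2_\nu/\nu$. The reference variable is
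$$RI^*=(t+\zeta_0)^2+4\zeta_1-\sum_{g=1}^2\frac{w_g}{n_g}\bar\chi^2_{n_g-1}+\sum_{g=1}^2 2(1+\kappa_g)\tau_{gg}\bar\chi^2_{\nu_g}-4\tau_{12}\bar\chi^2_{\nu_{12}}. \tag{2.2}$$
The five chi-square variables are independent of one another and of $(\zeta_0,\zeta_1)$. The mean of $RI^*$ is $RI$, and we denote its variance by $\sigma^2$. For $f\in C^3(\mathbb R)$, let $\|f\|_*=\max_{1\le j\le3}\sup|f^{(j)}|$.

**Theorem 2.** *Assume C1 and either C2 or C2′. There is a constant $C$, depending only on $K$, such that for all $m,n\ge4$, all $p$ and all $\Sigma_1,\Sigma_2$,*
$$\Big|Ef\Big(\frac{RI_{m,n}-RI}{\sigma}\Big)-Ef\Big(\frac{RI^*-RI}{\sigma}\Big)\Big|\le C\|f\|_*\,\epsilon, \tag{2.3}$$
$$\sup_x\big|\Pr(RI_{m,n}\le x)-\Pr(RI^*\le x)\big|\le C\epsilon^{1/4}. \tag{2.4}$$

For example, under C2 with eigenvalues bounded away from zero and infinity, $\epsilon=O(p^{-1/2})$ whatever the sample sizes are.

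We next specialize to large samples. Below, $N_1$ and $N_2$ are independent standard normal variables.

**Corollary 1.** *Assume C1, either C2 or C2′, $n_0\to\infty$ and $\rho\to0$.*

*(a) The Kolmogorov distance between $RI_{m,n}-RI$ and $\zeta_0^2-\beta+2t\zeta_0+4\zeta_1+\varsigma N_2$ tends to zero. Here $N_2$ is independent of $(\zeta_0,\zeta_1)$, and*
$$\varsigma^2=16\{\tau_{11}^2/m^2+\tau_{22}^2/n^2+2\tau_{12}^2/(mn)\}.$$

*(b) $(RI_{m,n}-RI)/\sigma$ converges to $N(0,1)$ if and only if $\omega/\sigma\to0$, and this forces $RI/\sigma\to\infty$. If $RI=O(\omega)$, no deterministic rescaling of $RI_{m,n}-RI$ converges to $N(0,1)$.*

*(c) Let $\hat\sigma_0=\sqrt{24}\,(T_{11}/m+T_{22}/n)$. Under $H_0$, if $\beta/\omega\to b$, then*
$$RI_{m,n}/\hat\sigma_0\ \xrightarrow{\mathcal D}\ \{b(N_1^2-1)+4N_2\}/\sqrt{24}.$$

**Remark 2.** The statistic in (c) is the one that Jiang et al. compare with normal quantiles. Their Theorems 2 and 3 therefore fail already for normal data with $\Sigma_1=\Sigma_2=I_p$, where $b=2$. Numerical integration of the limit gives sizes of about $0.055$ and $0.0065$ at the nominal levels $0.05$ and $0.001$. The discrepancy is thus easy to miss at the 5% level. If $\Gamma_g=I_p$ and the factors have excess kurtosis $\Delta$, then $b=2+\Delta$. As $\Delta\to\infty$, the limiting size tends to $\Pr(N_1^2>1)\approx0.32$ at every nominal level.

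The next result shows in what sense Theorem 2 is sharp.

**Theorem 3.** *Suppose that both populations are normal.*

*(a) If $\Sigma_1=\Sigma_2=\Sigma\neq0$, then for all $m,n\ge4$,*
$$\operatorname{Var}(RI_{m,n})=\sigma^2\{1+2\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)\}.$$
*Along any sequence of such models, the left side of (2.4) tends to zero if and only if $\rho\to0$.*

*(b) For every $4\le m\le n$ and every integer $d\ge1$, there is a sequence of normal models with these sample sizes and $\rho\to d^{-1/2}$ along which the left side of (2.3), with $f=\sin$, is eventually at least $\rho/(10\sqrt m)$.*

### 2.2 A test for arbitrary sample sizes

With bounded sample sizes, the parameters in (2.2) cannot be replaced by their estimates without changing the law. We therefore studentize the two parts of the statistic separately:
$$W=\hat t/\sqrt{\hat V},\qquad J=(T_{11}+T_{22})/(2T_{12}).$$
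We use the conventions $0/0=0$ and $x/0=\pm\infty$.

Let $\Psi$ be the Student distribution function with $n_0-1$ degrees of freedom. Let $\mathcal F$ be the distribution function of
$$J_0=(\bar\chi^2_{\nu_1}+\bar\chi^2_{\nu_2})/(2\bar\chi^2_{\nu_{12}}),$$
where the three variables are independent. For $m=n$, this is the $F$ law with $m(m-3)$ and $(m-1)^2$ degrees of freedom. With $\Phi$ the standard normal distribution function, put
$$U_1=\Phi^{-1}\{\Psi(W)\},\qquad U_2=\Phi^{-1}\{\mathcal F(J)\}.$$
At level $\theta\in(0,1)$, we reject $H_0$ when $U_1^2+2\max(U_2,-n_0)$ exceeds the upper $\theta$-quantile of $N_1^2+2\max(N_2,-n_0)$.

**Theorem 4.** *Assume C1, either C2 or C2′, and $\epsilon\to0$. The sample sizes may vary arbitrarily, subject to $m,n\ge4$.*

*(a) Under $H_0$, $U_2\xrightarrow{\mathcal D}N(0,1)$, and the upper limit of the size is at most $\theta$.*

*(b) If $n_0\to\infty$ and $RI=O(\omega)$, the rejection probability is*
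$$\Pr\{(N_1+t/\sqrt\beta)^2+2N_2+|D|^2/\omega>c_\theta\}+o(1),$$
*where $c_\theta$ is the upper $\theta$-quantile of $N_1^2+2N_2$. In particular, the size tends to $\theta$ when $n_0\to\infty$.*

*(c) If $RI/\omega\to\infty$, the power tends to one.*

**Remark 3.** The first assertion of (a) calibrates the Li–Chen statistic at all sample sizes. For normal data in the setting of (b), the proof gives $U_1^2+2U_2-1=RI_{m,n}/(2\omega)+o_p(1)$. The test is then locally equivalent to the correctly calibrated random integration test. By (c), under C2 and with bounded $\|\Sigma_g\|$ and $\tau_{gg}\asymp p$, four observations per sample suffice to detect $D=rI_p$ when $pr^2\to\infty$.

## 3. Discussion

Theorem 2 holds because a suitably centered quadratic function of the Gram matrix behaves like the same function of a Gaussian matrix. This remains true when the sample size is too large for the two matrices themselves to be close.

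Several questions remain. We do not claim that the exponent $1/4$ in (2.4) is optimal. Under C2′, our bound is useful only when $n_0$ is large. At fixed sample sizes the test may be conservative, because comparing the traces is a Behrens–Fisher problem. Dominant eigenvalues lie outside our theory, and for large samples the methods cited in Section 1 address that case. Finally, we have not studied the test by simulation.

## Supplementary Material

Throughout, $C$ and the constants in $\asymp$ depend only on $K$ and on the constant $L$ of Proposition 1. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. By translation invariance, we take $\mu_g=0$.

### A.1 Proof of Theorem 1

A symmetric array $x=(x_{ij})_{i\ne j}$ on $N\ge4$ points has a unique decomposition
$$x_{ij}=\bar x+(u_i+u_j)/2+r_{ij},\qquad \sum_iu_i=0,\qquad\sum_{j\ne i}r_{ij}=0 .$$
This is the U-centering of Székely and Rizzo (2014). The three parts lie in orthogonal subspaces of dimensions $1$, $N-1$ and $\nu=N(N-3)/2$. Put $V(x)=\sum_i u_i^2/(N-1)$ and $T(x)=\sum_{i<j}r_{ij}^2/\nu$. Averaging over distinct indices, we have
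$$\operatorname{avg}x_{ij}x_{kl}=\bar x^2-\frac{V(x)}N+\frac{2T(x)}{(N-1)(N-2)},\qquad \operatorname{avg}\tfrac14(x_{ik}-x_{il}-x_{jk}+x_{jl})^2=T(x). \tag{A.1}$$

For the first identity, the sum of $x_{kl}$ over pairs disjoint from $\{i,j\}$ is the total, minus row sums $i$ and $j$, plus $x_{ij}$. This map acts on the three subspaces as multiplication by $\binom{N-2}2$, $-(N-3)$ and $1$. The squared norms of the three parts, summed over $i<j$, are $\binom N2\bar x^2$, $(N-1)(N-2)V(x)/4$ and $\nu T(x)$. Dividing by $\binom N2\binom{N-2}2$ gives the identity.

For the second identity, only $r$ contributes. Let $R=\sum_{i\ne j}r_{ij}^2$. The sums of $r_{ij}r_{ik}$ and $r_{ij}r_{kl}$ over distinct indices are $-R$ and $2R$. Writing $(N)_j$ for the falling factorial, the average is therefore
$$R/(N)_2+2R/(N)_3+2R/(N)_4=R/\{N(N-3)\}.$$

Now take $x_{ij}=|X_{ij}|^2$ in sample $g$. Then $\bar x=\operatorname{tr}S_g$. The row sums show that $u_i$ is $n_g/(n_g-2)$ times the centered value of $|X_i-\bar X_g|^2$, so $V(x)=V_g$. Also $x_{ik}-x_{il}-x_{jk}+x_{jl}=-2X_{ij}^\top X_{kl}$, so $T(x)=T_{gg}$. Since $P_{12}=\operatorname{tr}S_1\operatorname{tr}S_2$, we obtain
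$$P=\hat t^{\,2}-\hat V+2\sum_g\kappa_gT_{gg}, \tag{A.2}$$
which proves (2.1). ∎

### A.2 Polynomial representation and the reference law

By adding zero columns and independent normal factors, we may assume that $\Gamma_1$ and $\Gamma_2$ have the same number of columns. Put $A_{gh}=\Gamma_g^\top\Gamma_h$, so that $\|A_{gh}\|\le\lambda$ and $|A_{gh}|^2=\tau_{gh}$. Stack the factors into one vector $Z$, indexed by $\alpha=(i,a)$, and put $y=ZZ^\top-I$.

Let $e_{ij}=(e_i-e_j)/\sqrt2\in\mathbb R^{m+n}$, where the $e_i$ are the coordinate vectors. Let $q^g$ be the average of $e_{ij}e_{ij}^\top$ over sample $g$. It is the centering matrix of that sample divided by $n_g-1$. Let
$$q^{gh}=\operatorname{avg}_{gh}e_{ij}\otimes e_{ij}\otimes e_{kl}\otimes e_{kl}.$$
The entry $q^{gh}_{ijkl}$ vanishes unless $\{i,j\}\cap\{k,l\}=\emptyset$. Counting entries gives
$$|q^{gg}|^2=\frac1{(n_g)_2}+\frac2{(n_g)_3}+\frac1{(n_g)_4},\qquad |q^{12}|^2=\frac1{\nu_{12}}.$$

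For symmetric $H$, define
$$\begin{aligned}
L_g(H)&=\operatorname{tr}\{H(S_g-\Sigma_g)\}=\langle q^g\otimes\Gamma_g^\top H\Gamma_g,\ y\rangle,\\
\bar P_{gh}&=\sum q^{gh}_{ijkl}(A_{gg})_{ab}(A_{hh})_{cd}\,y_{ia,jb}\,y_{kc,ld},\\
\bar T_{gh}&=\sum q^{gh}_{ijkl}(A_{gh})_{ac}(A_{gh})_{bd}\,y_{ia,jb}\,y_{kc,ld}.
\end{aligned}$$
Let $\bar P=\bar P_{11}+\bar P_{22}-2\bar P_{12}$, and define $\bar T$ likewise. Centering each $X_{ij}X_{ij}^\top$ at its mean gives
$$\begin{aligned}
P&=t^2+2t(\hat t-t)+\bar P,\qquad T=|D|^2+2L_1(D)-2L_2(D)+\bar T,\\
T_{gh}&=\tau_{gh}+L_g(\Sigma_h)+L_h(\Sigma_g)+\bar T_{gh}.
\end{aligned}\tag{A.3}$$

The entries of $y$ on and above the diagonal are uncorrelated. With $M=\Gamma_g^\top H\Gamma_g$, it follows from C1 that
$$\operatorname{Var}L_g(H)\asymp|M|^2/n_g,\qquad |M|\le\min(\|H\|\sqrt{\tau_{gg}},\ \lambda|H|). \tag{A.4}$$
In particular, $\beta\asymp\omega$. Similarly, $v_g\asymp w_g\asymp\tau_{gg}$.

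If $q=q^{gh}$ and $A,A'$ are the two matrices in $\bar P_{gh}$ or $\bar T_{gh}$, in either order, then
$$|q||A||A'|\le C\omega,\qquad |q|\,\|A\|\,|A'|\le C\lambda\sqrt{\omega/n_0}=C\rho\omega. \tag{A.5}$$
Here we used $|q^{gh}|\le C(n_gn_h)^{-1/2}$ and $\tau_{gh}^2\le\tau_{gg}\tau_{hh}$.

**The reference variables.** Let $y^*$ be a centered symmetric Gaussian matrix with the covariances of $y$. Define $L_g^*(H)$ and $\bar P^*_{gh}$ by substituting $y^*$ for $y$. For $\bar T_{gh}$ we first pair the indices differently:
$$T^*_{gh}=\sum q^{gh}_{ijkl}(A_{gh})_{ac}(A_{gh})_{bd}\,y^*_{ia,kc}\,y^*_{jb,ld},\qquad \bar T^*_{gh}=T^*_{gh}-\tau_{gh}. \tag{A.6}$$
A star on a linear combination of the $L_g,\bar P_{gh},\bar T_{gh}$ means that each term is starred.

For $i$ in sample $g$ and $j$ in sample $h$, put $\gamma_{ij}=\sum_{a,b}(A_{gh})_{ab}y^*_{ia,jb}$. For $i\le j$ these are independent centered normal variables, with variance $v_g$ if $i=j$ and $\tau_{gh}$ otherwise. With $x_{ij}=(\gamma_{ii}+\gamma_{jj})/2-\gamma_{ij}$, we have
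$$\bar P^*_{gh}=\operatorname{avg}_{gh}x_{ij}x_{kl},\qquad T^*_{gh}=\operatorname{avg}_{gh}(e_{ij}^\top\gamma e_{kl})^2 .$$

Apply the decomposition of Section A.1 to $x$ in sample $g$. The off-diagonal entries of $\gamma$ form an isotropic array, and the diagonal entries contribute only to $\bar x$ and $u$. Hence $\bar x=L^*_g(I)$, $u$ and $r$ are independent, and
$$V(x)=w_g\bar\chi^2_{n_g-1},\qquad T^*_{gg}=T(x)=\tau_{gg}\bar\chi^2_{\nu_g}.$$
The variable $T^*_{12}$ is the squared norm of the doubly centered cross block of $\gamma$, divided by $\nu_{12}$. It therefore equals $\tau_{12}\bar\chi^2_{\nu_{12}}$.

By symmetry, $L^*_g(H)$ has the same covariance with every $x_{ij}$ of sample $g$. It is uncorrelated with the remaining blocks of $\gamma$. All the $L^*_g(H)$ are thus jointly independent of the five chi-square variables.

Put $\zeta_0=L_1^*(I)-L_2^*(I)$, $\zeta_1=L_1^*(D)-L_2^*(D)$ and $\hat V^*=\sum_gw_g\bar\chi^2_{n_g-1}/n_g$. Then (A.1) gives
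$$\bar P^*=\zeta_0^2-\hat V^*+2\sum_g\kappa_gT^*_{gg}. \tag{A.7}$$
Since $E\bar P^*=0$, it follows that
$$E\hat V^*=\beta+2\sum_g\kappa_g\tau_{gg}\ge\beta. \tag{A.8}$$

### A.3 The comparison bound

**Proposition 1.** *Assume C1 and either C2 or C2′. Let $H_1,H_2$ be symmetric, let $M_g=\Gamma_g^\top H_g\Gamma_g$, and let*
$$F=\sum_gL_g(H_g)+\sum_{g\le h}(\xi_{gh}\bar P_{gh}+\xi'_{gh}\bar T_{gh}),\qquad |\xi_{gh}|,|\xi'_{gh}|\le L.$$
*Suppose that $s>0$ satisfies*
$$\omega^2+\sum_g|M_g|^2/n_g\le Ls^2,\qquad \max_g\|M_g\|/n_g\le L\rho s. \tag{A.9}$$
*Then $|Ef(F/s)-Ef(F^*/s)|\le C\|f\|_*\epsilon$.*

Steps 1 and 2 of the proof use the Lindeberg method for multilinear polynomials, as in Mossel, O'Donnell and Oleszkiewicz (2010). Step 3 uses Gaussian interpolation and integration by parts, in the manner of Nourdin and Peccati (2012). Step 4 is the estimate that removes the dependence on the sample sizes.

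**Lemma 1.** *Let $\ell\in\{2,3,4\}$. Let $(x_\alpha,x'_\alpha)$ be independent pairs of centered variables with $L^\ell$ norms at most $C$. Consider a polynomial of degree at most four in which each monomial uses at most one variable from each pair, to the first power. Its $L^\ell$ norm is at most a constant times the Euclidean norm of its coefficients.*

*Proof.* Group the nonconstant monomials by their last index $\alpha$. The groups $x_\alpha R_\alpha+x'_\alpha R'_\alpha$ are martingale differences, and $R_\alpha,R'_\alpha$ have lower degree. By the Burkholder and Minkowski inequalities, the squared $L^\ell$ norm of their sum is at most $C\sum_\alpha(\|R_\alpha\|_\ell^2+\|R'_\alpha\|_\ell^2)$. Induction on the degree completes the proof. ∎

*Proof of Proposition 1.* The variable $F$ is a polynomial of this kind in the pairs $(Z_\alpha,Z_\alpha^2-1)$. By (A.5) and the first part of (A.9), its coefficients have norm at most $Cs$. Hence
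$$\|F\|_2\le Cs. \tag{A.10}$$
This also holds under C2′, since $EF^2$ involves only moments of degree at most four of each $Z_i$.

*Step 1: from C2′ to C2.* Replace the $Z_i$, one at a time, by vectors with the same marginals and independent coordinates. Write $F=R_i+\Delta_i$, where $\Delta_i$ collects the monomials involving $Z_i$. Since $\Delta_i$ has degree at most two in $Z_i$, the replacement does not change its first two conditional moments given the other vectors.

Moreover, $E\Delta_i^4$ involves only moments of degree at most eight of each vector. It therefore has the same value as under full independence. Lemma 1 gives $\|\Delta_i\|_4\le C\iota_i$, where $\iota_i$ is the coefficient norm of $\Delta_i$.

We have $\sum_i\iota_i^2\le Cs^2$. By symmetry within each sample, $\iota_i^2\le Cs^2/n_0$. Taylor's formula bounds the total change in $Ef(F/s)$ by
$$C\|f\|_*\sum_i\iota_i^3/s^3\le C\|f\|_*n_0^{-1/2}.$$
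The law of $F^*$ is unchanged. We may therefore assume C2.

*Step 2: Gaussian factors.* Delete from each $\bar T_{gh}$ the terms with $(i,a)=(j,b)$ or $(k,c)=(l,d)$. Writing $A=A_{gh}$, the squared coefficient norm of the terms of the first kind is at most
$$C|q^{gh}|^2\sum_a\Big(\sum_cA_{ac}^2\Big)^2\le C|q^{gh}|^2\|A\|^2|A|^2\le C\rho^2s^2 .$$
The second kind is bounded in the same way. By Lemma 1, the deletion changes $F$ by at most $C\rho s$ in $L^2$.

Let $G,G'$ be independent standard Gaussian vectors. Put $\eta_\alpha=\phi_\alpha G_\alpha+\phi'_\alpha G'_\alpha$, where
$$\phi_\alpha=EZ_\alpha^3,\qquad \phi_\alpha^2+\phi_\alpha'^2=\operatorname{Var}Z_\alpha^2.$$
These coefficients are bounded, and they depend on $\alpha=(i,a)$ only through $a$ and the sample containing $i$. The pairs $(G_\alpha,\eta_\alpha)$ and $(Z_\alpha,Z_\alpha^2-1)$ have equal means and covariances. Replace the latter by the former, one pair at a time.

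Let $\iota_\alpha$ be the coefficient norm of the monomials involving $\alpha$. Fixing one index of a coefficient tensor replaces a matrix by one of its rows or columns, whose length is at most the spectral norm. Thus (A.5) and (A.9) give $\iota_\alpha\le C\rho s$. Since $\sum_\alpha\iota_\alpha^2\le Cs^2$, Taylor's formula and Lemma 1 with $\ell=3$ bound the total error by $C\|f\|_*\rho$.

Finally, restore the deleted terms, evaluated at $GG^\top-I$. This again costs at most $C\rho s$ in $L^2$. Call the resulting variable $F_1$.

*Step 3: interpolation.* For a polynomial $R$ in independent standard normal variables, let ${:}R{:}$ be obtained by replacing each power $x^j$ with the monic Hermite polynomial of degree $j$. We use the following standard facts (Janson, 1997, Chapter 3).

- The operation commutes with differentiation, and $E[\varphi\,{:}x_jR{:}]=E[\partial_j\varphi\,{:}R{:}]$ for smooth $\varphi$ that grows, with its derivatives, at most polynomially.
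- The product of two Wick monomials is the sum, over all partial pairings of factors of the first with factors of the second, of the covariances of the pairs times the Wick product of the unpaired factors.
- A homogeneous Wick polynomial of bounded degree has $L^2$ norm at most $C$ times the norm of its coefficient tensor.

Let $Q(y,\eta)$ be the polynomial in a symmetric matrix $y$ and a vector $\eta$ obtained from $F$ in two moves. First pair the indices in each $\bar T_{gh}$ as in (A.6). Then replace the diagonal of $y$ by $\eta$.

Let $\Xi$ be a centered symmetric Gaussian matrix, independent of $G,G'$, with
$$E\,\Xi_{\alpha\alpha'}\Xi_{\delta\delta'}=\mathbb 1(\alpha=\delta,\alpha'=\delta')+\mathbb 1(\alpha=\delta',\alpha'=\delta).$$
For $0\le\vartheta\le1$, put
$$F_\vartheta={:}Q\big(\sqrt\vartheta\,GG^\top+\sqrt{1-\vartheta}\,\Xi,\ \eta\big){:}.$$
At $\vartheta=1$ this is the variable $F_1$ of Step 2. Indeed, Wick products of independent factors are ordinary products, and a Wick product of four coordinates of $G$ does not depend on their order. At $\vartheta=0$ it has the law of $F^*$, because $\Xi$ with its diagonal replaced by $\eta$ is a copy of $y^*$.

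Let $B$ be the symmetric gradient of $Q$ in $y$, and let $\mathsf b$ be its gradient in $\eta$, both evaluated at the displayed argument. With $\circ$ denoting the entrywise product,
$$\partial_\vartheta F_\vartheta=\frac{{:}G^\top BG{:}}{2\sqrt\vartheta}-\frac{{:}\langle B,\Xi\rangle{:}}{2\sqrt{1-\vartheta}},$$
$$\nabla_GF_\vartheta=2\sqrt\vartheta\,{:}BG{:}+\phi\circ{:}\mathsf b{:},\qquad \nabla_\Xi F_\vartheta=\sqrt{1-\vartheta}\,{:}B{:}.$$
Integration by parts in $G$ and $\Xi$ gives, for $0<\vartheta<1$,
$$\frac{d}{d\vartheta}Ef(F_\vartheta/s)=s^{-2}E\Big[f''(F_\vartheta/s)\Big\{\mathcal E_1+\frac{\mathcal E_2}{2\sqrt\vartheta}\Big\}\Big], \tag{A.11}$$
where
$$\mathcal E_1=|{:}BG{:}|^2-|{:}B{:}|^2,\qquad \mathcal E_2=\langle{:}BG{:},\ \phi\circ{:}\mathsf b{:}\rangle .$$
It remains to show that $\|\mathcal E_1\|_2+\|\mathcal E_2\|_2\le C\rho s^2$.

*Step 4: the error terms.* Replacing the diagonal of $y$ by $\eta$ turns a factor $\sum_{a,b}A_{ab}y_{ia,jb}$ into
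$$\sum_{a,b}A_{ab}y_{ia,jb}-\mathbb 1(i=j)\sum_aA_{aa}y_{ia,ia}+\mathbb 1(i=j)\sum_aA_{aa}\eta_{ia}.$$
Thus $Q$ is a sum of boundedly many *blocks*. A linear block has coefficient tensor $q\otimes A$, and a quadratic block has coefficient tensor $q\otimes A\otimes A_2$.

Here $q$ carries the sample indices and is a restriction of $q^g$ or $q^{gh}$. Each of $A,A_2$ carries coordinate indices, and is either a matrix acting on $y$ or a vector acting on $\eta$. Every sample index of a block ranges over a single sample. Hence multiplying by $\phi$ or $\phi'$ only multiplies a vector factor entrywise by bounded numbers.

Taking the diagonal of a matrix increases neither of its norms. By (A.5) and (A.9), the blocks have the following properties.

1. Every block has norm at most $Cs$.
2. In a quadratic block with a matrix factor $A$, $|q|\,\|A\|\,|A_2|\le C\rho s$.
3. In a linear block with a matrix factor $A$, $(\|q\|+|q^{\rm off}|)\|A\|\le C\rho s$, where $q^{\rm off}$ is the off-diagonal part of $q$. This holds because $\|q\|$ and $|q^{\rm off}|$ are at most $2/n_g$.
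4. A quadratic block with a vector factor comes from some $\bar P_{gh}$. Its tensor $q$ therefore vanishes when the two factors share a sample index.

Expand $\mathcal E_1$ and $\mathcal E_2$ by the product formula. In
$$|{:}BG{:}|^2=\sum_{\alpha,\delta,\delta'}{:}B_{\alpha\delta}G_\delta{:}\ {:}B_{\alpha\delta'}G_{\delta'}{:},$$
the terms that pair the displayed $G_\delta$ with the displayed $G_{\delta'}$ add up to exactly $|{:}B{:}|^2$. They cancel in $\mathcal E_1$.

Consequently, each of $\mathcal E_1,\mathcal E_2$ is a sum of boundedly many Wick polynomials, with bounded multipliers. The coefficient tensor of each is a contraction of a left block with a right block, of the following form.

- The index $\alpha$ joins a matrix factor $A$ of the left block to a factor $A'$ of the right block. The factor $A'$ is a matrix in $\mathcal E_1$ and a vector in $\mathcal E_2$.
- Every further contraction joins an index of the left block to an index of the right block.
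- The second index $\delta$ of $A$ is never joined to the second index $\delta'$ of $A'$.

Such a tensor is the tensor product of a contraction of the sample tensors $q,q'$ and a contraction of the coordinate factors.

If several tensors are contracted and none is contracted with itself, the norm of the result is at most the product of their norms. To see this, merge two tensors at a time along all their common indices and apply the Cauchy–Schwarz inequality. The sample part therefore has norm at most $|q||q'|$.

In the coordinate part, first contract $A$ and $A'$ along $\alpha$. The result has norm at most $\|A\||A'|$, and also at most $|A|\|A'\|$ when $A'$ is a matrix. Since $\delta$ is not joined to $\delta'$, the remaining contractions join distinct tensors. They multiply this bound by at most the norms of the other coordinate factors. There are now three cases.

*Case I: the left block is quadratic.* Use $\|A\||A'|$. Properties 1 and 2 give the bound $C\rho s^2$.

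*Case II: the right block is quadratic and $A'$ is a matrix.* Use $|A|\|A'\|$. Properties 1 and 2 again give $C\rho s^2$.

*Case III: neither of these holds.* The left block is then linear, and we use $\|A\||A'|$. If $\delta$ is not contracted, the sample part has norm at most $\|q\||q'|$. If $\delta$ is contracted, the right block must be quadratic with $A'$ a vector, and $\delta$ is joined to its other factor. By property 4, only $q^{\rm off}$ contributes, so the sample part has norm at most $|q^{\rm off}||q'|$. In both situations, properties 1 and 3 give $C\rho s^2$.

This proves the required bound on $\mathcal E_1$ and $\mathcal E_2$. Integrating (A.11) over $(0,1)$ completes the proof. ∎

### A.4 Proof of Theorem 2

Take
$$H_1=-H_2=2(tI+2D),\qquad \xi_{11}=\xi_{22}=1,\qquad \xi_{12}=-2,\qquad \xi'_{gh}=2\xi_{gh}.$$
By (A.3), $F=RI_{m,n}-RI$. By (A.7), $F^*=RI^*-RI$. Put $s^2=\omega^2+\sum_g|M_g|^2/n_g$.

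Write
$$F^*=\zeta_0^2-\beta+\zeta+\Upsilon,\qquad \zeta=2t\zeta_0+4\zeta_1,$$
where $\Upsilon$ is the centered chi-square part of (2.2). These three terms are uncorrelated. We have $\beta\le C\omega$ and $\operatorname{Var}\Upsilon\asymp\omega^2$, and (A.4) gives $\operatorname{Var}\zeta\asymp\sum_g|M_g|^2/n_g$. Hence $\sigma\asymp s$.

If $\epsilon>1$, then (2.4) is trivial and (2.3) follows from (A.10). Assume therefore that $\epsilon\le1$. We check the second part of (A.9), using $\|D\|\le\lambda$.

- If $|t|\le4\lambda$, then $\|M_g\|/n_g\le12\lambda^2/n_0=12\rho^2\omega\le12\rho s$.
- If $|t|>4\lambda$, then $H_g$ is definite, with eigenvalues between $|t|$ and $3|t|$ in modulus. Thus $s^2\ge t^2\omega$, and $\|M_g\|/n_g\le3|t|\lambda/n_0\le3\rho s$.

Proposition 1 now gives (2.3).

For (2.4), we show that $F^*$ has a density bounded by $C/\sigma$. Choose $g$ with $\tau_{gg}/n_g\ge\omega/2$. Since $\nu_g\ge2$, the density of $\tau_{gg}\bar\chi^2_{\nu_g}$ is at most $C\sqrt{\nu_g}/\tau_{gg}\le C/\omega$. The densities of $\Upsilon$ and $F^*$ obey the same bound.

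Next write
$$F^*=\beta(N_1^2-1)+b_1N_1+b_2N_2+\Upsilon,$$
with $N_1,N_2,\Upsilon$ independent and $\sigma\asymp\omega+|b_1|+|b_2|$. The density is at most $1/|b_2|$. It is also at most $C/|b_1|$, for the following reason. On the event $|N_1|\le|b_1|/(4\beta)$, the map $x\mapsto\beta x^2+b_1x$ is monotone with slope at least $|b_1|/2$ in modulus. This event therefore contributes at most $1/|b_1|$ to the density. Its complement has probability at most $4\beta/|b_1|$, and so contributes at most $(4\beta/|b_1|)(C/\omega)\le C/|b_1|$. The three bounds together give $C/\sigma$.

Apply (2.3) to upper and lower smoothings of an indicator over an interval of length $h\le1$. The left side of (2.4) is then at most $C(\epsilon h^{-3}+h)$. Take $h=\epsilon^{1/4}$. ∎

### A.5 Proof of Corollary 1

As $n_0\to\infty$, we have $\hat V^*-E\hat V^*=O_p(\omega n_0^{-1/2})$ and $\kappa_g\to0$. The other three chi-square variables have diverging degrees of freedom. Hence $\Upsilon/\varsigma\to N(0,1)$ in law, with $\varsigma\asymp\omega$.

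Along a subsequence, $F^*/\sigma$ and the variable in (a) divided by $\sigma$ therefore have a common limit
$$a_0(N_1^2-1)+a_1N_1+a_2N_2,\qquad a_0=\lim\beta/\sigma .$$
This limit has variance one and a continuous law. Theorem 2 and Pólya's theorem give (a).

The fourth cumulant of the limit is $48a_0^2(a_0^2+a_1^2)$, so the limit is normal exactly when $a_0=0$. Since $\beta\asymp\omega$, this proves the equivalence in (b). By (A.4), $\sigma^2\le C\omega(\omega+RI)$. If $\omega/\sigma\to0$, it follows that $RI/\sigma\ge\sigma/(2C\omega)\to\infty$. If $RI=O(\omega)$, then $\sigma=O(\omega)$, and every subsequential limit is nondegenerate and nonnormal. The convergence of types theorem then excludes every rescaling.

Under $H_0$, we have $t=0$, $\zeta_1=0$ and $\varsigma=4\omega$. By (A.3), (A.4) and (A.10), $T_{gg}/\tau_{gg}\to1$ in probability. This proves (c). ∎

### A.6 Proof of Theorem 3

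(a) Take $\Gamma_1=\Gamma_2=\Sigma^{1/2}$ and $Z=G$. Let $q=q^{11}+q^{22}-q^{12}-q^{21}$, and define the fully symmetric tensor
$$q^\dagger_{ijkl}=q_{ijkl}+q_{ikjl}+q_{iljk}.$$
Relabeling the indices in $\bar T$ and in (A.6) gives
$$RI_{m,n}=\sum q^\dagger_{ijkl}\Sigma_{ab}\Sigma_{cd}\,{:}G_{ia}G_{jb}G_{kc}G_{ld}{:},\qquad RI^*\overset{\mathcal D}=\sum q^\dagger_{ijkl}\Sigma_{ab}\Sigma_{cd}\,{:}\Xi_{ia,jb}\Xi_{kc,ld}{:}.$$

The variance of the first expression is a sum over the 24 permutations of four indices. Eight of them preserve the pairing, and each contributes $|q^\dagger|^2\operatorname{tr}^2(\Sigma^2)$. Each of the other sixteen contributes $|q^\dagger|^2\operatorname{tr}(\Sigma^4)$. The variance of the second expression consists of the first eight terms only. This proves the variance formula.

If $\rho\to0$, Theorem 2 applies. Conversely, $RI_{m,n}/\sigma$ and $RI^*/\sigma$ are Gaussian polynomials of degree at most four with bounded variances, so their fourth moments are bounded. If their Kolmogorov distance tends to zero, so does the difference of their variances. Hence
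$$\rho^4\le\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)\to0.$$

(b) Let $\Sigma_1=\operatorname{diag}(I_d,\,2p^{-2/3}I_{p-d})$ and $\Sigma_2=p^{-2/3}I_p$, and let $p\to\infty$. Then $t\to\infty$, $\omega\to d/m$ and $\rho\to d^{-1/2}$, while $|D|$ stays bounded. By (A.3), (A.4) and (A.10),
$$RI_{m,n}-RI=2t(\hat t-t)+O_{L^2}(1),\qquad RI^*-RI=2t\zeta_0+O_{L^2}(1).$$
After division by $\sigma$, these converge in law to $(\chi^2_\nu-\nu)/\sqrt{2\nu}$, with $\nu=d(m-1)$, and to $N(0,1)$, respectively.

Put $x=\sqrt{2/\nu}\le\sqrt{2/3}$. The characteristic function of the first limit at 1 has modulus $(1+2/\nu)^{-\nu/4}\ge e^{-1/2}$. Its argument is $(\arctan x-x)/x^2\in[-x/3,-x/5]$. Its imaginary part therefore exceeds $0.16(dm)^{-1/2}$ in modulus, while the imaginary part for the normal limit is zero. ∎

### A.7 Proof of Theorem 4

It suffices to argue along subsequences on which each of $m,n$ is constant or diverges, and on which the bounded ratios and tight variables below converge.

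Apply Proposition 1 with $s=\omega$, $H_1=-H_2=x\sqrt\omega\,I$ for a fixed real $x$, arbitrary fixed coefficients $\xi_{gh},\xi'_{gh}$, and $f=\sin$ or $\cos$. This shows that the tight vector
$$\big((\hat t-t)/\sqrt\omega,\ (\bar P_{gh}/\omega)_{g\le h},\ (\bar T_{gh}/\omega)_{g\le h}\big) \tag{A.12}$$
has the same limit in law as its starred version. By (A.2) and (A.3),
$$\hat V=(\hat t-t)^2-\bar P+2\sum_g\kappa_gT_{gg}. \tag{A.13}$$
This is the same relation as (A.7).

(a) Let $\tau=\operatorname{tr}\Sigma^2$, so that $\tau\le n_0\omega\le2\tau$. By (A.3) and (A.4), $T=\bar T$ and $T_{gh}=\tau+\bar T_{gh}+O_p(\rho\tau)$. Hence
$$(\hat t/\sqrt\omega,\ \hat V/\omega,\ T/\omega,\ T_{12}/\tau)\quad\text{and}\quad(\zeta_0/\sqrt\omega,\ \hat V^*/\omega,\ \bar T^*/\omega,\ T^*_{12}/\tau)$$
have the same limit. Its second and fourth coordinates are almost surely positive.

It follows that $(W,\ n_0(J-1))$ has the same limit as $(W^*,\ n_0(J_0-1))$, where $W^*=\zeta_0/\sqrt{\hat V^*}$ is independent of $J_0$. The limit of $n_0(J_0-1)$ is continuous, because the smaller sample contributes an independent nondegenerate gamma or normal term to the numerator. By Pólya's theorem, $U_2$ converges to a standard normal variable that is independent of the limit of $U_1$.

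To bound $W^*$, we use the inequality of Mickey and Brown (1966), whose proof is short. The ratio $\hat V^*/E\hat V^*$ is a convex combination of variables each distributed as $\bar\chi^2_{n_0-1}$. For $x>0$, the function $z\mapsto\Pr(|N_1|>x\sqrt z)$ is convex. Jensen's inequality and (A.8) therefore give
$$\Pr(|W^*|>x)\le2\{1-\Psi(x)\}.$$
Thus the limit of $|U_1|$ is stochastically at most $|N_1|$. Since the law defining the critical value is continuous, (a) follows.

(b) We have $|D|^2=O(\omega)=O\{(\tau_{11}+\tau_{22})/n_0\}$, so $\tau_{gh}/\tau_{11}\to1$. By (A.3), (A.4) and (A.10), $T_{gh}/\tau_{11}\to1$ in probability, and
$$T=|D|^2+\bar T+O_p(\rho\sqrt\omega\,|D|)=|D|^2+\bar T+o_p(\omega).$$
By (A.7), (A.8), (A.12) and (A.13), $\hat V/\beta\to1$ in probability, and $((\hat t-t)/\sqrt\beta,\ \bar T/(2\omega))$ converges in law to $(N_1,N_2)$. Also, $\tau_{11}(J_0-1)/\omega\to N(0,1)$ in law. Therefore
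$$U_1=\hat t/\sqrt\beta+o_p(1),\qquad U_2=T/(2\omega)+o_p(1).$$
The critical value tends to $c_\theta$, and (b) follows. For normal data, $\beta/\omega\to2$, which together with (A.2) gives the equivalence in Remark 3.

(c) The critical values are bounded. Passing to a subsequence, we have one of two cases.

Suppose first that $|D|^2/\omega\to\infty$. By (A.3), (A.4) and (A.10),
$$T=|D|^2+O_p(\omega+\sqrt\omega\,|D|).$$
If $g$ is the smaller sample, then $\tau_{gg}\le n_0\omega$, and so
$$ET_{12}=\tau_{12}\le\tau_{gg}+\sqrt{\tau_{gg}}\,|D|\le n_0(\omega+\sqrt\omega\,|D|).$$
Since $T_{12}\ge0$, it follows that $n_0(J-1)=n_0T/(2T_{12})\to\infty$ in probability. The variables $n_0(J_0-1)$ are tight, so $U_2\to\infty$.

Otherwise, $|D|^2=O(\omega)$ and $t^2/\omega\to\infty$. We have $\hat t=t+O_p(\sqrt\omega)$. Also $\hat V\ge0$, and $E\hat V=O(\omega)$ by (A.13). Hence $|W|\to\infty$ and $|U_1|\to\infty$ in probability. The term $\max(U_2,-n_0)$ is bounded below in probability. This is immediate for bounded $n_0$. For $n_0\to\infty$ it follows from the expansion of $U_2$ in (b), which used only $|D|^2=O(\omega)$.

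In both cases, the rejection probability tends to one. ∎
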